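\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{Theorem}
\declaretheorem[name=Lemma,numberlike=Theorem]{Lemma}
\declaretheorem[name=Corollary,numberlike=Theorem]{Corollary}
\declaretheorem[name=Definition,numberlike=Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{From Expected Regret to High Probability with Heavy Tails}
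\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a black-box conversion from regret bounds in expectation to regret bounds in high probability for online convex optimization with noisy subgradients. The noise may be described by any collection of symmetric convex moment constraints, the domain may be unbounded, the adversary is adaptive, and the bound $B(\bu)$ may be any nonnegative function of a fixed or moving comparator. The conversion runs copies of the given algorithm on random subsamples of the gradients. With probability $1-\delta$ its regret is at most $\epsilon$ against the origin and $O(B(\bu)+\epsilon+\Gamma(\bu))$ against $\bu$, where $\Gamma(\bu)$ is explicit and involves only the scalar noise in the direction of $\bu$. In particular, $\log(1/\delta)$ does not multiply $B$. We prove that $\Gamma$ is unavoidable for every such noise class and every fixed comparator. This determines the price of confidence in all of these problems up to a universal constant.
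\end{abstract}

\section{Introduction}
This paper studies the price of confidence in online convex optimization with stochastic subgradients. In each of $T$ rounds, a learner picks a point $\bw_t$ in a convex set $\cW$ and an adversary picks a convex loss $\ell_t$. The learner sees only a random vector $\bg_t$ whose mean is a subgradient of $\ell_t$ at $\bw_t$. Its \emph{regret} against $\bu\in\cW$ is
\[
\sum_{t=1}^T \ell_t(\bw_t)-\sum_{t=1}^T\ell_t(\bu).
\]
This is a random variable, and one can try to bound either its expectation or its upper quantiles.

Expectations are the easier target, because the noise terms in a regret analysis average to zero. Expected regret bounds are known for unbounded domains with sub-exponential noise \citep{jun,hoeven}, for bounded domains with heavy tails \citep{liu25}, and for moving comparators with heavy tails \citep{aggarwal}. They say little about what happens on any one run.

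Bounds in high probability have been obtained one setting at a time. Our starting point is the work of \citet{zc}, who treat unbounded Euclidean domains and noise with a finite $p$th moment, $p\in(1,2]$. They obtain regret $\tilde O(\epsilon\log\frac1\delta+\|\bu\|T^{1/p}\log\frac T\delta\log\frac{\|\bu\|T}{\epsilon})$ by clipping the gradients and designing regularizers that cancel the iterate-dependent part of the noise. Their method needs a base algorithm with a second-order bound on every sample path, and they suggest that cancellation could apply more widely. \citet{liautaud} obtain bounds that scale with $\|\bu\|_1$, on a bounded domain and under a curvature condition. A second line of work, in Euclidean stochastic optimization, aims to make $\log(1/\delta)$ multiply only the noise in a single direction \citep{das,liu26}. \citet{hzhang} reach the sharp rate there with a mixture of Gaussians whose size can be exponential in the dimension. Each of these arguments is specific to a geometry, a noise model and a form of the regret bound.

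We show that one conversion covers all geometries, all moment conditions and all comparator-dependent bounds. Suppose some algorithm has expected regret at most $B(\bu)$ against adaptive adversaries. Using only its inputs and outputs, we build an algorithm whose regret, with probability $1-\delta$, is at most $\epsilon$ against the origin and at most
\begin{equation}\label{eq:main}
O\big(B(\bu)+\epsilon+\Gamma(\bu)\big)
\end{equation}
against $\bu$. If the hypothesis holds for all comparators simultaneously, so does the conclusion. The term $\Gamma(\bu)$ depends on the noise only through the scalar $\ip{\bg_t,\bu}$. For example, if $\E|\ip{\bg_t,\bu}|^p\le\nu^p$, then $\Gamma(\bu)\le \nu T^{1/p}(L\log(L/\delta))^{1-1/p}$ with $L=\log(e+\nu T/\epsilon)$. Dimension, geometry and comparator movement are paid for in $B$, with no logarithmic factor. A matching lower bound shows that $\Gamma(\bu)$ is always necessary.

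\textbf{Motivation:} In batch statistics, confidence can often be added after the fact. Median-of-means \citep{ny} and its descendants \citep{hsu,davis} amplify a constant success probability by splitting the sample. For mean estimation in any norm, the error at confidence $1-\delta$ can be reduced to an expected error plus a one-dimensional deviation term \citep{lm}. These results rely on independent samples and on choosing an answer after seeing the data, and an online learner has neither. Bound \eqref{eq:main} supplies an online counterpart of both, so that the designer of an online algorithm needs to analyze it only in expectation.

\textbf{Contribution and Organization:} Section~\ref{sec:prelim} defines the noise classes and $\Gamma$, and Section~\ref{sec:challenges} explains why the usual amplification arguments fail. Section~\ref{sec:bounded} treats bounded domains and contains the main idea: every algorithm with an expected regret bound already carries a negative quadratic term that cancels its own fluctuations. Section~\ref{sec:unbounded} proves \eqref{eq:main} on unbounded domains. Section~\ref{sec:lower} gives the lower bound and the resulting characterization, and Section~\ref{sec:euclid} works out the Euclidean case. Complete proofs are in the appendices.

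\section{Preliminaries}\label{sec:prelim}
We work in $\R^d$, and no bound depends on $d$. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ hide universal constants only. A \emph{moment function} is an even, convex, lower semicontinuous $\varphi:\R^d\to[0,\infty]$ with $\varphi(0)=0$.

\begin{Definition}
A \emph{moment class} is a set of distributions
\[
\cP=\{P:\ \E_{\bg\sim P}\,\varphi(\bg)\le1\text{ for all }\varphi\in\Phi\},
\]
where $\Phi$ is a family of moment functions such that $K=\{\bm:\varphi(\bm)\le 1\text{ for all }\varphi\in\Phi\}$ is bounded and has nonempty interior.
\end{Definition}

Examples include bounded, sub-Gaussian and sub-exponential gradients, $p$th moment bounds in any norm, coordinate-wise or directional moment bounds, and intersections of these. We take $\Phi$ to contain every moment function with expectation at most $1$ on $\cP$, which changes neither $\cP$ nor $K$. For $r\le1$, let $\cP_r\subseteq\cP$ be the class defined by $\E\varphi(\bg)\le r$ for all $\varphi\in\Phi$. Let $|\bv|_K=\max_{\bm\in K}\ip{\bm,\bv}$.

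In round $t$ the learner outputs $\bw_t$. The adversary, who sees the outputs and gradients so far and may randomize, then chooses $P_t\in\cP$ with mean $\bmu_t\in\partial\ell_t(\bw_t)$, and the learner receives $\bg_t\sim P_t$. We write $\E_t$ for expectation given everything before $\bg_t$ is drawn. A randomized algorithm is identified with the Borel kernels that give the law of each output given its earlier outputs and inputs. For a comparator sequence $\bu=(\bu_1,\dots,\bu_T)$ we bound
\[
R_T(\bu)=\sum_{t=1}^T\ip{\bmu_t,\bw_t-\bu_t},
\]
which dominates the regret and equals it for linear losses. A single vector stands for a constant sequence.

\begin{Definition}
Let $U$ be a set of comparator sequences, let $B:U\to[0,\infty)$, and put $X=\sup_{\bu\in U}(R_T(\bu)-B(\bu))$. An algorithm \emph{achieves $B$ on $U$ in mean} against a class if $\E X\le0$ for every adversary using that class. It does so \emph{in median} if $\Pr[X\le0]\ge1/2$ for every such adversary.
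\end{Definition}

Our algorithms never use $U$ or $B$. A guarantee $\E R_T(\bu)\le B(\bu)$ for each $\bu$ separately is therefore covered by taking $U=\{\bu\}$.

The price of confidence is measured by the \emph{deviation norm}
\[
D_\kappa(\bv)=T\,\sup\big\{\E[h\ip{\bg,\bv}]:\ \bg\sim P\in\cP,\ |h|\le1,\ \E h^2\le\kappa/T\big\},
\]
where $h$ is any random variable defined jointly with $\bg$. Informally, this is the largest change in the total loss of $\bv$ that can be hidden within $\kappa$ nats of evidence. It is a relative of the Hellinger modulus of \citet{donoho}. If $\E|\ip{\bg,\bv}|^p\le\nu^p$ throughout $\cP$ for some $p\in(1,2]$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
D_\kappa(\bv)\le\nu\,T^{1/p}\kappa^{1-1/p}.
\end{equation}
Given $\epsilon>0$ and $\delta\le1/e$, we define
\[
\Gamma(\bv)=D_{L\log(L/\delta)}(\bv),\qquad L=L(\bv)=\log\big(e+D_{\log(1/\delta)}(\bv)/\epsilon\big).
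\]
Finally, let $[y]=\max(-1,\min(1,y))$ and $\psi(y)=\min(y^2,|y|)$. The following facts are proved in Appendix~\ref{app:tech}.

\begin{restatable}{Lemma}{lembasic}\label{lem:basic}
Let $\bg\sim P\in\cP$.
\begin{enumerate}
\item[(i)] If $|h|\le1$, the law of $h\bg$ is in $\cP$. Also $\E|\ip{\bg,\bv}|\le|\bv|_K$, and laws in $\cP_r$ have their means in $rK$.
\item[(ii)] $D_\kappa$ is a norm, $D_\kappa\le D_{c\kappa}\le\sqrt c\,D_\kappa$ for $c\ge1$, and $D_\kappa=T|\cdot|_K$ for $\kappa\ge T$.
\item[(iii)] If $s>0$ and $D_\kappa(\bv)\le\kappa s$, then $\E\psi(\ip{\bg,\bv}/s)\le\kappa/T$.
\end{enumerate}
\end{restatable}

\section{Challenges}\label{sec:challenges}
The batch recipe is to apply Markov's inequality, run $\log(1/\delta)$ independent copies on disjoint samples, and select a good one. Each step fails online.

Regret can be negative, so Markov's inequality does not apply: a small mean may be the average of a large loss and a large gain. The copies are not independent either, even on disjoint rounds, because the adversary reacts to their combined output. And since decisions are irrevocable, a good copy cannot be selected at the end.

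Even if these steps could be repaired, disjoint samples would give the wrong rate. Splitting $T$ rounds among $\log(1/\delta)$ copies multiplies a $\sqrt T$ bound by $\sqrt{\log(1/\delta)}$, dimension factors included. To avoid this, every copy must see a constant fraction of the gradients. The copies then share most of their luck, and we need some of them to do well even when the common data are as unlucky as probability $\delta$ allows.

On an unbounded domain there is also the obstacle identified by \citet{zc}: the noise is multiplied by iterates that can be exponentially larger than the comparator. Their remedy uses a pathwise inequality for the base algorithm, and we assume none.

\section{Bounded Domains via Subsampling}\label{sec:bounded}
We run $N$ copies of a base algorithm $\cA$. In each round, each copy independently receives $\bg_t$ with probability $\rho=1/(50a)$ and receives $0$ otherwise. Here $a$ is a positive integer, and the reader may take $a=1$. The outputs are averaged by exponential weights on clipped scalar losses. Subsampling of this kind appears in online bagging \citep{oza}, sharing one gradient among many learners in \citet{metagrad}, and the use of bounded influence inside an exponential in \citet{catoni}. The new part is the analysis, which we now sketch.

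Moment constraints survive the deletion of gradients. So the guarantee of $\cA$ still holds against an adversary that looks at $\bg$ and delivers it with probability $\rho(1+h(\bg))$, for any $|h|\le1$. This changes the mean loss of each direction $\bv$ by $\rho\,\E[h\ip{\bg,\bv}]$, which is the quantity that $D_\kappa$ controls. We therefore consider a game in which the adversary may use any $h$ at a price proportional to $\E h^2$. Let $Y$ be the value of this game from a copy's current history, normalized so that a large value means a small final regret. The guarantee of $\cA$ gives $Y\ge1/2$ at the start. Value functions are standard in online learning (see \citealp{burkholder}), and ours is used only in the proof.

Suppose that the next value is $Y^0$ if the copy receives $0$, and $Y^0(1+x(\bg))$ if it receives $\bg$. The adversary can withhold helpful gradients and favor harmful ones by choosing $h=-\hat x$, where $\hat x=\min(x,1)$. As $Y$ already accounts for this option, we get
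\begin{equation}\label{eq:cancel}
Y\le Y^0\Big(1+\rho\,\E\big[\hat x-\tfrac12\hat x^2\big]\Big).
\end{equation}
The term $-\hat x^2/2$ plays the part of the regularizer of \citet{zc}, and it is present for every algorithm.

Now let $Z$ be the sum of the values of all copies. A given gradient reaches only about a $\rho$ fraction of them. The relative variance of $Z$ is thus of order $\rho^2\,\E\hat x^2$, while \eqref{eq:cancel} supplies an upward drift of order $\rho\,\E\hat x^2$. The drift wins, and $(Z+b)^{-a}$ is a supermartingale for a suitable offset $b$. Hence $Z$ is unlikely to shrink by more than a factor of order $\delta^{1/a}$. This leaves enough weight on good copies for exponential weights to follow them.

\begin{algorithm}[H]
\caption{Subsample and aggregate}\label{alg:sub}
\begin{algorithmic}[1]
\Require Base algorithm $\cA$, integer $a\ge1$, number of copies $N$, scale $s>0$.
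\State Start $N$ independent copies of $\cA$. Set $\rho=1/(50a)$ and $q_1^i=1/N$.
\For{$t=1$ to $T$}
\State Receive $\bv_t^i$ from copy $i$. Output $\bw_t=\sum_iq_t^i\bv_t^i$ and receive $\bg_t$.
\State Set $q_{t+1}^i\propto q_t^i\exp\big([\ip{\bg_t,\bw_t-\bv_t^i}/s]\big)$.
\State Draw independent $\theta_t^i\sim\mathrm{Bernoulli}(\rho)$ and send $\theta_t^i\bg_t$ to copy $i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{restatable}{Theorem}{thmbounded}\label{thm:bounded}
Let $W$ be compact and convex. Suppose $\cA$ has outputs in $W$ and achieves $B$ on $U\subseteq W^T$, in mean or in median, against $\cP_{2\rho}$. Let $k,\kappa,\Delta>0$ with $\Delta\ge\max_{\bv,\bv'\in W}D_\kappa(\bv-\bv')$. Run Algorithm~\ref{alg:sub} with $s=\Delta/\kappa$ and $N\ge220aT^2e^{k/a}$. Against any adversary using $\cP$, with probability at least $1-2e^{-k}$,
\[
R_T(\bu)\le50a\,B(\bu)+\Delta\Big(3+\frac{52k+70a}{\kappa}\Big)\qquad\text{for all }\bu\in U.
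\]
If $\cA$ is deterministic and achieves $B$ in median, then $N\ge200ae^{k/a}$ suffices.
\end{restatable}

Since $\cP_{2\rho}\subseteq\cP$, any guarantee against $\cP$ qualifies. With $a=1$ and $k=\kappa=\log(2/\delta)$, the regret is at most $50B(\bu)+125\Delta$ with probability $1-\delta$. Larger $a$ trades regret for computation. At $a\asymp\log(1/\delta)$, a deterministic algorithm with a median guarantee needs only $O(\log(1/\delta))$ copies, as in median-of-means.

\section{Unbounded Domains via Betting}\label{sec:unbounded}
We divide the comparators into scales, as in \citet{foster}. For $j\ge1$ let
\[
k_j=\log(10j^2/\delta),\qquad\kappa_j=jk_j,\qquad W_j=\{\bv:\ D_{\kappa_j}(\bv)\le\epsilon2^j\},
\]
and let $j(\bu)$ be the least $j$ such that every $\bu_t$ lies in $W_j$. For each $j$ we restrict $\cA$ to $W_j$ by the constraint reduction of \citet{co} (Lemma~\ref{lem:restrict}) and apply Algorithm~\ref{alg:sub}. Its output $\bv_t^j$ competes with the comparators of scale $j$, but it can lose an amount of order $\epsilon2^j$ or more against the origin.

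We therefore multiply $\bv_t^j$ by a scalar $x_t^j$ and add up the results, following \citet{co} and \citet{combining}. The scalar learner must lose at most $\epsilon2^{-j-1}$ against $x=0$ and $O(\epsilon2^j)$ against $x=1$. Coin betting \citep{op} would do this if the true wealth were visible, but only an estimate is. Algorithm~\ref{alg:bet} bets in stages, and each time the estimate quadruples it sets at least half aside, in the manner of \citet{dawid}. The savings pay for the estimation error of the next stage. Crossing from $\epsilon2^{-j}$ to $\epsilon2^j$ takes about $2j$ stages with $k_j$ nats of evidence each, which explains the choice $\kappa_j=jk_j$.

\begin{algorithm}[H]
\caption{Betting in stages}\label{alg:bet}
\begin{algorithmic}[1]
\Require $j$, $k$, and $\kappa=jk\le T$.
\State Let $A_i=\kappa2^{i-2j-3}$, $\lambda_i=k+2\log i$ and $\beta_i=1/(8\lambda_i)$. Set $i=1$ and $V=A_1$.
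\For{$t=1$ to $T$}
\State Output $x_t=\beta_iV$ and receive a gain $y_t\in\R$.
\State Set $\tilde y_t=[y_t]-\kappa/T$ and $V\gets V+x_t\tilde y_t$.
\State If $V\ge4A_i$, set $i\gets i+1$ and then $V\gets A_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Conversion on an unbounded domain}\label{alg:full}
\begin{algorithmic}[1]
\Require Base algorithm $\cA$, class $\cP$, $\epsilon$, $\delta$, $a$. The index $j$ runs over $\{j:\kappa_j\le T\}$.
\State Let $\mathcal S_j$ be Algorithm~\ref{alg:sub} on the restriction of $\cA$ to $W_j$ (Lemma~\ref{lem:restrict}, $r=2\rho$), tuned as in Theorem~\ref{thm:bounded} with $(k,\kappa,\Delta)=(k_j,\kappa_j,\epsilon2^{j+1})$.
\State Let $\mathcal B_j$ be Algorithm~\ref{alg:bet} with parameters $(j,k_j)$, and let $s_j=\epsilon2^j/\kappa_j$.
\For{$t=1$ to $T$}
\State Receive $\bv_t^j$ from $\mathcal S_j$ and $x_t^j$ from $\mathcal B_j$. Output $\bw_t=\sum_jx_t^j\bv_t^j$ and receive $\bg_t$.
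\State Send $\bg_t$ to $\mathcal S_j$ and $-\ip{\bg_t,\bv_t^j}/s_j$ to $\mathcal B_j$.
\EndFor
\Statex If $\cW\ne\R^d$, restrict the whole procedure to $\cW$ (Lemma~\ref{lem:restrict}, $r=1$).
\end{algorithmic}
\end{algorithm}

\begin{restatable}{Theorem}{thmmain}\label{thm:main}
Let $\cW\ni0$ be closed and convex, let $\epsilon>0$ and $\delta\le1/e$, and let $a\le\log(1/\delta)$ be a positive integer. Suppose $\cA$ achieves $B$ on $U\subseteq\cW^T$, in mean or in median, against $\cP_{2\rho}$. Against any adversary using $\cP$, with probability at least $1-\delta$, Algorithm~\ref{alg:full} has $R_T(0)\le\epsilon$ and
\[
R_T(\bu)\le200a\,B(\bu)+C\Big(\epsilon+\max_t\Gamma(\bu_t)\Big)\qquad\text{for all }\bu\in U.
\]
The same holds if each scale $j$ has its own base algorithm, which achieves $B$ on $\{\bu\in U:j(\bu)=j\}$.
\end{restatable}

\textbf{Complexity Analysis:} The algorithm uses one gradient per round and at most $T$ scales, hence $a\,\delta^{-1/a}\,\mathrm{poly}(T)$ copies of $\cA$. Each copy adds $O(d)$ operations per round, together with a projection onto $W_j$ in the norm $|\cdot|_K$ and a subgradient of the corresponding distance. If only comparators with $j(\bu)\le J$ matter, the first $J$ scales suffice.

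\section{A Matching Lower Bound}\label{sec:lower}
To compete with $\bu$ while risking only $\epsilon$, a learner must double its stake about $L(\bu)$ times. At each doubling the adversary may secretly reverse the drift, and one undetected reversal ruins the learner. So each doubling should take $\log(L/\delta)$ nats of evidence, and in the meantime the comparator earns $D_{L\log(L/\delta)}(\bu)$. Appendix~\ref{app:lower} makes this rigorous for every moment class.

\begin{restatable}{Theorem}{thmlower}\label{thm:lower}
Let $\delta\le10^{-5}$, $\epsilon>0$, $B\ge0$ and $\bu\in\R^d$. Suppose a possibly randomized algorithm satisfies $\Pr[R_T(0)\le\epsilon\text{ and }R_T(\bu)\le B]\ge1-\delta$ against every adversary using $\cP$ and linear losses. Then $\Gamma(\bu)\le C(\epsilon+B)$.
\end{restatable}

\begin{restatable}{Corollary}{corchar}\label{cor:char}
Fix a moment class and $\delta\le10^{-5}$.
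\begin{enumerate}
\item[(i)] Let $\cW\ni0$ be closed and convex, and let $B:\cW\to(0,\infty)$ have minimum $B(0)=\epsilon$. If $B$ can be achieved on $\cW$ with probability $1-\delta$, then it can be achieved in median and $B\ge\Gamma/C$. Conversely, if $B$ can be achieved in mean or in median, then $C(B+\Gamma)$ can be achieved with probability $1-\delta$.
\item[(ii)] Let $\cW$ be compact and convex. Let $\mathrm{Reg}$ be the minimax expectation of $\sup_{\bu\in\cW}R_T(\bu)$ and $\mathrm{Reg}_\delta$ its minimax $(1-\delta)$-quantile. Then
\[
\mathrm{Reg}_\delta\ \asymp\ \mathrm{Reg}+\max_{\bv,\bv'\in\cW}D_{\log(1/\delta)}(\bv-\bv').
\]
\end{enumerate}
\end{restatable}

\section{The Euclidean Case}\label{sec:euclid}
As an illustration, we take the base algorithm to be gradient descent on truncated gradients. Let $p\in(1,2]$ and $0<\nu\le\sigma$, and let $\cP$ be defined by $\E\|\bg\|^p\le\sigma^p$ and $\E|\ip{\bg,\bv}|^p\le\nu^p$ for all unit vectors $\bv$.

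\begin{restatable}{Corollary}{coreuclid}\label{cor:euclid}
Let $\Lambda\ge1$, and let $\epsilon,\delta,a$ be as in Theorem~\ref{thm:main}. There is an algorithm on $\R^d$ for which the following holds with probability $1-\delta$. For every sequence $\bu$ with $\sum_{t<T}\|\bu_{t+1}-\bu_t\|\le(\Lambda-1)M$, where $M=\max_t\|\bu_t\|$,
\[
R_T(\bu)\le C\Big[\epsilon+M\nu T^{1/p}\Big(a\Lambda\frac{\sigma^2}{\nu^2}+L\log\frac L\delta\Big)^{1-1/p}\Big],\qquad L=\log(e+M\nu T/\epsilon).
\]
\end{restatable}

The setting of \citet{zc} is covered by $\Lambda=1$, with $\nu=\sigma$ equal to their Lipschitz constant plus their noise level. Taking $a=1$ reduces all of their logarithmic factors to $(L\log(L/\delta))^{1-1/p}$. The dependence $\Lambda^{1-1/p}$ is the one found in expectation by \citet{aggarwal}.

On a ball of radius $r$, Theorem~\ref{thm:bounded} with the same base algorithm gives $O(r\nu T^{1/p}(a\sigma^2/\nu^2+\log(1/\delta))^{1-1/p})$. For constant $a$ and mean gradients of size $O(\nu)$, this is the rate of \citet{hzhang}, attained with $O(\delta^{-1/a})$ copies of gradient descent.

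\section{Conclusion}
Under moment assumptions on the gradients, an online algorithm that works in expectation can be made to work with high probability. The cost is a constant factor and a one-dimensional term that no algorithm can avoid. The reason is that a guarantee over a moment class also holds when gradients are deleted selectively, and this forces the negative quadratic term in \eqref{eq:cancel}.

\textbf{Limitations:} The algorithm needs $T$ and the noise class. Our moments are uncentered, so the bounds do not separate the size of the mean gradient from that of the noise. We bound linearized regret, which gives no fast rates for curved losses, and the noise class may not vary with the point played, as it often does for bandits. Finally, a constant factor on $B$ takes a number of copies that is a small power of $1/\delta$. We do not know whether a black-box conversion can manage with fewer.

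\appendix

\section{Subsampling on a Bounded Domain}\label{app:bounded}
We begin with two bounds on negative moments. The first handles the internal randomness of the copies and is a size-biasing argument. The second handles the subsampling.

\begin{Lemma}[Independent Sums]\label{lem:indep}
Let $S$ be the sum of independent variables $Y^1,\dots,Y^N\in[0,\bar Y]$. For $b>0$ and any integer $a\ge1$, $\E(S+b+a\bar Y)^{-a}\le(\E S+b)^{-a}$.
\end{Lemma}
\begin{proof}
For nonincreasing $f\ge0$, independence gives
\[
\E[Y^if(S)]\ge\E Y^i\cdot\E f(S-Y^i+\bar Y)\ge\E Y^i\cdot\E f(S+\bar Y).
\]
Hence $\E[(S+b)f(S)]\ge(\E S+b)\,\E f(S+\bar Y)$. Taking $f(z)=(z+b+(n-1)\bar Y)^{-n}$ yields
\[
\E(S+b+(n-1)\bar Y)^{-(n-1)}\ge(\E S+b)\,\E(S+b+n\bar Y)^{-n}.
\]
Apply this for $n=1,\dots,a$.
\end{proof}

\begin{Lemma}[Subsampled Sums]\label{lem:thin}
Let $a\ge1$ and $\rho=1/(50a)$, and let $\theta_i$ be independent $\mathrm{Bernoulli}(\rho)$ variables. Let $|x_i|\le1$, $\bar\omega>0$, $0\le\omega_i\le\bar\omega$ and $\sum_i\omega_i\le1-\bar\omega/\rho$. Then
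\[
\E\Big(1+\sum_i\omega_i\theta_ix_i\Big)^{-a}\le1-a\rho\sum_i\omega_i\big(x_i-\tfrac12x_i^2\big).
\]
\end{Lemma}
\begin{proof}
Put $\Omega=\sum_i\omega_i\theta_ix_i$, $\Sigma=\sum_i\omega_i\theta_i\ge|\Omega|$ and $m=\sum_i\omega_ix_i^2$. The assumptions imply $\bar\omega\le\rho$. By Taylor's theorem, with $a(a+1)/2\le a^2$ and $a+2\le3a$,
\[
(1+\Omega)^{-a}\le1-a\Omega+a^2\Omega^2(1-\Sigma)^{-3a}.
\]
If $\Sigma\le1/2$, then $(1-\Sigma)^{-3a}\le e^{6a\Sigma}$. If $\Sigma>1/2$, then $1-\Sigma\ge\bar\omega/\rho$ gives $(1-\Sigma)^{-3a}\le e^{3a\rho/\bar\omega}\le e^{(\Sigma-0.44)/\bar\omega}$.

For $0\le\gamma\le1/\bar\omega$ we have $\E e^{\gamma\Sigma}\le\prod_i(1+2\rho\gamma\omega_i)\le e^{2\rho\gamma}$. Under the measure with density proportional to $e^{\gamma\Sigma}$, the $\theta_i$ are independent with means at most $e\rho$. The second moment of $\Omega$ under this measure is thus at most
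\[
\Big(e\rho\sum_i\omega_i|x_i|\Big)^2+e\rho\sum_i\omega_i^2x_i^2\le(e^2+e)\rho^2m.
\]
So $\E[\Omega^2e^{\gamma\Sigma}]\le(e^2+e)\rho^2m\,e^{2\rho\gamma}$. Using $\gamma=6a$ and $\gamma=1/\bar\omega$, and $2\rho\le0.44$,
\[
\E\big[\Omega^2(1-\Sigma)^{-3a}\big]\le(e^2+e)(e^{0.24}+1)\rho^2m\le25\rho^2m.
\]
The claim follows because $25a^2\rho^2=a\rho/2$.
\end{proof}

\thmbounded*
\begin{proof}
If $\kappa\ge T$, then $R_T(\bu)\le\Delta$ always, by Lemma~\ref{lem:basic}(i) and (ii). So assume $\kappa<T$. For $\bv,\bv'\in W$ we then have $T|\bv-\bv'|_K\le\sqrt{T/\kappa}\,\Delta\le Ts$, and hence $|R_T(\bu)|\le Ts$. The claim is trivial when $B(\bu)>\rho Ts$, so we remove such $\bu$ from $U$. This preserves the hypothesis, and we may assume $U$ is still nonempty.

\textbf{Step 1: a common form of the two hypotheses.} Let $\tilde X=\sup_{\bu\in U}(R_T(\bu)-B(\bu))$ in a run of $\cA$ against $\cP_{2\rho}$. The means lie in $2\rho K$, so $|\tilde X|\le3\rho Ts$. Let $M=3\rho T$ in the mean case and $M=0$ in the median case. Put $\bar Y=1+M$ and
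\[
\phi(x)=e^x\quad(x\le0),\qquad\phi(x)=1+\min(x,M)\quad(x\ge0).
\]
This function is nondecreasing, and it is convex on $(-\infty,M]$. It satisfies $\phi(x)\le\min(e^x,\bar Y)$ and $\phi(x+c)\le e^c\phi(x)$ for $c\ge0$. Directly in the median case, and by Jensen's inequality in the mean case,
\begin{equation}\label{eq:hyp}
\E\,\phi(-\tilde X/s)\ge1/2\qquad\text{for every adversary using }\cP_{2\rho}.
\end{equation}

\textbf{Step 2: the value function.} Consider the following game with one copy of $\cA$. In round $t$ the copy outputs $\bv_t$. A controller chooses a joint law of $(\bg,h)$ with $\bg\sim P\in\cP$ and $|h|\le1$. Let $\bmu_t=\E\bg$ and $c_t=\rho\,\E h^2/4$. The pair is drawn, and the copy receives $\bz_t=\bg$ with probability $\rho(1+h)$ and $\bz_t=0$ otherwise. For a history $H_t=(\bv_n,\bmu_n,\bz_n)_{n\le t}$, define
\[
X(H_T)=\sup_{\bu\in U}\Big(\rho\sum_t\ip{\bmu_t,\bv_t-\bu_t}-B(\bu)\Big),\qquad Y_T(H_T)=\phi\Big(\frac{\rho\Delta-X(H_T)}s\Big),
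\]
and, backwards in time,
\[
Y_t'(H,\bv)=\inf\ e^{c_t}\,\E\,Y_t(H,\bv,\bmu_t,\bz_t),\qquad Y_{t-1}(H)=\E_{\bv}\,Y_t'(H,\bv).
\]
The infimum is over the controller's choices, and $\bv$ is drawn from the kernel of $\cA$. All of these values lie in $[\phi(-\rho T),\bar Y]$, because costs are nonnegative and $h=0$ costs nothing. The controller's choices form a Borel set. The functions are therefore lower semianalytic, hence universally measurable, and each infimum is approached to any accuracy by a universally measurable choice \citep[Propositions 7.47, 7.48 and 7.50]{bs}. It follows that $Y_0$ is the infimum over controllers of $\E[e^{\sum_tc_t}Y_T]$.

Every controller is an adversary using $\cP_{2\rho}$, since $\E\varphi(\bz_t)\le2\rho\,\E\varphi(\bg)$. The conditional mean of $\bz_t$ is $\rho\bmu_t+\rho\,\E[h\bg]$. By Lemma~\ref{lem:scalar}(a) and Lemma~\ref{lem:basic}(iii), every $\bu_t\in W$ satisfies
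\[
\rho\,\big|\E[h\ip{\bg,\bv_t-\bu_t}]\big|\le s\,c_t+\rho s\kappa/T.
\]
Summing over $t$ gives $X\le\tilde X+s\sum_tc_t+\rho\Delta$. Hence $e^{\sum_tc_t}Y_T\ge\phi(-\tilde X/s)$, and \eqref{eq:hyp} gives $Y_0\ge1/2$.

\textbf{Step 3: cancellation.} Fix $H$, $\bv$, and $P\in\cP$ with mean $\bmu$. Let
\[
Y^0=Y_t(H,\bv,\bmu,0),\qquad x(\bg)=Y_t(H,\bv,\bmu,\bg)/Y^0-1>-1,\qquad\hat x=\min(x,1).
\]
Let the controller choose $P$ and $h=-\hat x(\bg)$. Then $(1+h)x=\hat x-\hat x^2$, and the cost is $c=\rho\,\E\hat x^2/4\le1/200$. Since also $\rho\,\E[\hat x-\hat x^2]\le1/200$,
\begin{equation}\label{eq:bellman}
\frac{Y_t'(H,\bv)}{Y^0}\le e^c\big(1+\rho\,\E[\hat x-\hat x^2]\big)\le1+\rho\,\E[\hat x-\hat x^2]+2c=1+\rho\,\E\big[\hat x-\tfrac12\hat x^2\big].
\end{equation}

\textbf{Step 4: the total value of the copies.} We return to Algorithm~\ref{alg:sub}. Copy $i$ has history $H_t^i=(\bv_n^i,\bmu_n,\theta_n^i\bg_n)_{n\le t}$. Put $Z_t=\sum_iY_t(H_t^i)$, $Z_t'=\sum_iY_t'(H_{t-1}^i,\bv_t^i)$ and $b_t=\bar Y(1/\rho+at)$. Given the first $t-1$ rounds, the outputs $\bv_t^i$ are independent, so Lemma~\ref{lem:indep} gives
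\[
\E(Z_t'+b_t)^{-a}\le\E(Z_{t-1}+b_{t-1})^{-a}.
\]
Now condition also on these outputs and on $P_t$. Let $Y^{0,i}$ and $\hat x_i$ be the quantities of Step~3 for copy $i$. Put $Q=b_t+\sum_iY^{0,i}$, $\omega_i=Y^{0,i}/Q$ and $\bar\omega=\bar Y/Q$. Then $\sum_i\omega_i\le1-\bar\omega/\rho$ and
\[
Z_t+b_t\ge Q\Big(1+\sum_i\omega_i\theta_t^i\,\hat x_i(\bg_t)\Big).
\]
Let $y=\rho\sum_i\omega_i\E_t[\hat x_i-\hat x_i^2/2]$. By \eqref{eq:bellman}, $Z_t'+b_t\le Q(1+y)$. Applying Lemma~\ref{lem:thin} for each value of $\bg_t$,
\[
\E_t(Z_t+b_t)^{-a}\le Q^{-a}(1-ay)\le Q^{-a}(1+y)^{-a}\le(Z_t'+b_t)^{-a}.
\]
Therefore $\E(Z_T+b_T)^{-a}\le(N/2)^{-a}$. By Markov's inequality, $Z_T+b_T\ge Ne^{-k/a}/2$ with probability at least $1-e^{-k}$. Moreover $b_T\le(1+0.06T)(50+T)a\le55aT^2\le Ne^{-k/a}/4$. For a deterministic algorithm with a median guarantee, $Z_t'=Z_{t-1}$ and $\bar Y=1$, so we can use $b_t=50a$ throughout, and $N\ge200ae^{k/a}$ gives the same inequality.

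Let $F^i=\sum_t\ip{\bmu_t,\bv_t^i}$ and $F^*=\inf_{\bu\in U}\big(\sum_t\ip{\bmu_t,\bu_t}+B(\bu)/\rho\big)$, so that $X(H_T^i)=\rho(F^i-F^*)$. Since $\phi(x)\le e^x$, with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:good}
\frac1N\sum_ie^{\rho(\Delta+F^*-F^i)/s}\ge\frac{Z_T}N\ge\frac{e^{-k/a}}4.
\end{equation}

\textbf{Step 5: aggregation.} Let $y_t^i=\ip{\bg_t,\bw_t-\bv_t^i}/s$ and $m_t^i=\E_ty_t^i$. We have $\sum_iq_t^iy_t^i=0$ and $\E_t\psi(y_t^i)\le\kappa/T$. Lemma~\ref{lem:scalar}(b) gives $\sum_iq_t^i\,\E_te^{[y_t^i]}\le e^{\kappa/T}$ and $\E_te^{m_t^i-[y_t^i]}\le e^{\kappa/T}$. Hence both
\[
\frac1N\sum_i\exp\Big(\sum_t[y_t^i]\Big)\qquad\text{and}\qquad\frac1N\sum_i\exp\Big(\sum_t(m_t^i-[y_t^i])\Big)
\]
have expectation at most $e^\kappa$. Let $F=\sum_t\ip{\bmu_t,\bw_t}$, so that $\sum_tm_t^i=(F-F^i)/s$. By the AM--GM inequality, $\frac1N\sum_ie^{(F-F^i)/(2s)}$ also has expectation at most $e^\kappa$. Markov's inequality and the concavity of $z\mapsto z^{2\rho}$ show that with probability at least $1-e^{-k}$,
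\[
\frac1N\sum_ie^{\rho(F-F^i)/s}\le e^{2\rho(\kappa+k)}.
\]
Dividing by \eqref{eq:good} and taking logarithms gives $F-F^*\le\Delta+s(2\kappa+52k+50a\log4)$, which implies the theorem.
\end{proof}

\section{Betting on an Unbounded Domain}\label{app:unbounded}
\begin{Lemma}[Betting in Stages]\label{lem:bet}
Let $k\ge2+2\log j$ and $\kappa=jk\le T$. Suppose $\E_t\psi(y_t)\le\kappa/T$, and let $m_t=\E_ty_t$. With probability at least $1-3e^{-k}$, Algorithm~\ref{alg:bet} satisfies
\[
\sum_tx_tm_t\ge-\tfrac12\kappa4^{-j}\qquad\text{and}\qquad\sum_tx_tm_t\ge\sum_tm_t-C\kappa.
\]
\end{Lemma}
\begin{proof}
We have $\tilde y_t\in[-2,1]$ and $\beta_i\le1/16$, so $V$ stays positive. Let $I$ be the stage index after round $T$.

\textbf{Step 1: the true gain grows with $I$.} Lemma~\ref{lem:scalar}(b) gives $\E_te^{\tilde y_t-m_t}\le1$. By Jensen's inequality, $\E_te^{\vartheta_t(\tilde y_t-m_t)}\le1$ for every predictable $\vartheta_t\in[0,1]$. Take $\vartheta_t=x_t/(4A_i\beta_i)$ during stage $i$ and $\vartheta_t=0$ at other times. By Markov's inequality, with probability at least $1-e^{-\lambda_i}$,
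\[
\sum_{t\in\text{stage }i}x_t(\tilde y_t-m_t)\le4A_i\beta_i\lambda_i=A_i/2.
\]
These events hold for all $i$ with probability at least $1-2e^{-k}$. The sum of $x_t\tilde y_t$ is at least $3A_i$ over a completed stage, and at least $-A_I$ over stage $I$. Thus
\begin{equation}\label{eq:gain}
\sum_tx_tm_t\ge\tfrac52\sum_{i<I}A_i-\tfrac32A_I=A_I-\tfrac52A_1.
\end{equation}
This is at least $-\frac32A_1=-\frac38\kappa4^{-j}$, which proves the first claim.

\textbf{Step 2: $\sum_tm_t$ is controlled by $I$.} Within a stage, $V$ grows by a factor of at most $4(1+\beta_i)<e^2$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the sum of $\tilde y_t-\beta_i\tilde y_t^2$ over stage $i$ is at most $2/\beta_i=16\lambda_i$. Each term is at least $[y_t]-[y_t]^2/4-\frac54\kappa/T$. By Lemma~\ref{lem:scalar}(c) applied to $-y_t$ and Markov's inequality, with probability at least $1-e^{-k}$,
\[
\sum_tm_t\le\sum_t\big([y_t]-\tfrac14[y_t]^2\big)+2\kappa+k\le16I\lambda_I+5\kappa.
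\]
Let $\xi=\max(1,I/j)$. Then $\lambda_I\le k+2\log j+2\log\xi\le2\xi k$, so $16I\lambda_I\le32\xi^2\kappa$. Also $A_I\ge\kappa(2^{\xi-5}-1)$, because $I-2j\ge\xi-2$ when $\xi\ge2$. Together with \eqref{eq:gain},
\[
\sum_tm_t-\sum_tx_tm_t\le\kappa\,\sup_{\xi\ge1}\big(32\xi^2-2^{\xi-5}+7\big)=C\kappa.\qedhere
\]
\end{proof}

\thmmain*
\begin{proof}
We prove half of each bound for $\cW=\R^d$. The final restriction to $\cW$ at most doubles the regret.

\textbf{Step 1: one scale.} Let $\kappa_j\le T$. By Lemma~\ref{lem:restrict}, the restricted base algorithm achieves $2B$ on $U_j=\{\bu\in U:j(\bu)=j\}$. From the viewpoint of $\mathcal S_j$, the rest of the algorithm is part of the adversary. Since $a\le k_j\le\kappa_j$, Theorem~\ref{thm:bounded} gives, with probability at least $1-2e^{-k_j}$,
\[
\sum_t\ip{\bmu_t,\bv_t^j-\bu_t}\le100aB(\bu)+250\epsilon2^j\qquad\text{for all }\bu\in U_j.
\]
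As $\bv_t^j\in W_j$, Lemma~\ref{lem:basic}(iii) shows that Lemma~\ref{lem:bet} applies to $\mathcal B_j$. Multiplying by $s_j$, with probability at least $1-3e^{-k_j}$,
\[
\sum_t\ip{\bmu_t,x_t^j\bv_t^j}\le\min\Big(\epsilon2^{-j-1},\ \sum_t\ip{\bmu_t,\bv_t^j}+C\epsilon2^j\Big).
\]

\textbf{Step 2: all scales.} The total failure probability is at most $\sum_j5e^{-k_j}\le\delta$. Using the first term of the minimum at every scale gives $R_T(0)\le\epsilon/2$. Using the second term at scale $j(\bu)$ and the first elsewhere gives
\begin{equation}\label{eq:scale}
R_T(\bu)\le100aB(\bu)+C\epsilon2^{j(\bu)},
\end{equation}
provided that $\kappa_{j(\bu)}\le T$. If $\kappa_{j(\bu)}>T$, then $T|\bu_t|_K\le\epsilon2^{j(\bu)}$ for all $t$, and \eqref{eq:scale} follows from $R_T(0)\le\epsilon/2$.

\textbf{Step 3: from $j(\bu)$ to $\Gamma$.} If $j(\bu)=1$ we are done. Otherwise let $n=j(\bu)-1$. Some $\bv=\bu_t$ has $D_{\kappa_n}(\bv)>\epsilon2^n$. Since $\kappa_n\le4n^2\log(1/\delta)$, Lemma~\ref{lem:basic}(ii) gives $2^n<2nD_{\log(1/\delta)}(\bv)/\epsilon$, and so $n\le CL(\bv)$. Hence $\kappa_n\le CL\log(L/\delta)$, and $\epsilon2^n<D_{\kappa_n}(\bv)\le C\,\Gamma(\bv)$.
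\end{proof}

\section{The Lower Bound}\label{app:lower}
\begin{Lemma}[Hidden Reversals]\label{lem:lower}
Assume the hypothesis of Theorem~\ref{thm:lower}. For an integer $1\le n\le T$, put $\lambda=\log(n/(7000\delta))$ and $\kappa=n\lambda/240$. Then $D_\kappa(\bu)\le8(B+16^n\epsilon)$.
\end{Lemma}
\begin{proof}
Note that $\lambda\ge1$.

\textbf{Step 1: two close distributions.} Choose a law of $(\bg,h)$ that is feasible for $D_\kappa$ and has $T\,\E[h\ip{\bg,\bu}]\ge D_\kappa(\bu)/2$. Put $\bmu=\E[h\bg]/2$. Given a sign $\eta=\pm1$, draw $(\bg,h)$, draw $\zeta=\pm1$ with probability $(1-\eta\zeta h/2)/2$, and output the gradient $\zeta\bg$. Its law is in $\cP$ and its mean is $-\eta\bmu$. The log-likelihood ratio of $(\bg,h,\zeta)$ between the two signs is $\xi=\log\frac{1-\zeta h/2}{1+\zeta h/2}$. We have $|\xi|\le|h|\log3$ and $|\E[\xi\mid\bg,h]|\le\frac12h^2\log3$. So under either sign,
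\begin{equation}\label{eq:llr}
|\E\xi|+\tfrac12\E\xi^2\le2\kappa/T.
\end{equation}

\textbf{Step 2: the adversary.} Let $x_t=\ip{\bmu,\bw_t}$, and call $\epsilon-R_t(0)$ the learner's \emph{capital}. A round with sign $\eta$ adds $\eta x_t$ to it. Split the rounds into $n$ blocks of length at most $2T/n$. Each block is divided adaptively into \emph{segments}. At the start of a segment, the adversary draws a fresh sign with $\Pr[\eta=-1]=1/48$ and uses it throughout the segment. Let $Q$ be the capital at that moment, and let $S$ and $\Xi$ be the running sums of $x_t$ and $\xi_t$ in the segment. The segment ends after the first round at which $|S|>Q$ (type 1), or $|\Xi|>\lambda$ (type 2), or the block ends. Before then the capital lies in $[0,2Q]$.

There are two exceptions. If the learner plays $|x_t|>2Q$, the adversary uses the sign $-\operatorname{sign}(x_t)$ in that round. This makes the capital negative, and the segment is given neither type. Once the capital is negative, all later gradients are zero. We call this \emph{ruin}. It implies $R_T(0)>\epsilon$, so it has probability at most $\delta$.

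\textbf{Step 3: few segments end early.} Let $N_1$ and $N_2$ count the segments of each type, and let $N_3$ count the blocks that begin with a negative sign. Clearly $\E N_3\le n/48$.

Condition on the history before a segment, and on the outputs and the triples $(\bg,h,\zeta)$ within it. These determine whether it has type 1. The learner and the stopping rule depend on the segment's sign only through these variables, so the likelihood ratio between the signs is $e^\Xi$, with $|\Xi|\le\lambda+\log3$. By Bayes' rule, each sign has conditional probability at least $e^{-\lambda}/144$. In a segment of type 1, one of the two signs causes ruin. Ruin happens at most once, so $\E N_1\le144e^\lambda\delta\le n/48$.

For type 2, let $f(z)=\sqrt{1+z^2}-1$, which has $|f'|\le1$ and $0\le f''\le1$. By \eqref{eq:llr}, the sum of $f(\Xi)$ over segments grows by at most $2\kappa/T$ in expectation in each ordinary round. Since $f(\lambda)\ge0.4\lambda$, we get $\E N_2\le5\kappa/\lambda=n/48$.

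\textbf{Step 4: the regret.} By Markov's inequality, $N_1+N_2+N_3\le n/8$ with probability at least $1/2$. So there is an outcome on which this holds, there is no ruin, and $R_T(\bu)\le B$. On it, at most $n/8$ blocks, and thus at most $T/4$ rounds, have a negative sign. Hence
\[
-\sum_t\ip{\bmu_t,\bu}\ge\tfrac12T\ip{\bmu,\bu}\ge D_\kappa(\bu)/8.
\]
There are at most $2n$ segments. Each ends with $|S|\le3Q$ and so multiplies the capital by at most $4$. Thus $R_T(0)\ge-16^n\epsilon$, and $B\ge R_T(\bu)\ge D_\kappa(\bu)/8-16^n\epsilon$.
\end{proof}

\thmlower*
\begin{proof}
Since $\delta\le10^{-5}$, Lemma~\ref{lem:lower} has $\lambda\ge\frac15\log(n/\delta)$. By Lemma~\ref{lem:basic}(ii),
\[
D_{n\log(n/\delta)}(\bu)\le C(B+16^n\epsilon)
\]
for $n\le T$. The left side is constant for $n\ge T$, so this holds for every $n$. Take $n=1+\lfloor\log_{16}(1+B/\epsilon)\rfloor$, which makes the right side $O(\epsilon+B)$. In particular $D_{\log(1/\delta)}(\bu)\le C(\epsilon+B)$, so $L(\bu)\le Cn$. Therefore $\Gamma(\bu)\le CD_{n\log(n/\delta)}(\bu)\le C(\epsilon+B)$.
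\end{proof}

\corchar*
\begin{proof}
Part (i) follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:main} with $a=1$, because $\epsilon\le B(\bu)$.

For (ii), let $\Delta_\delta$ be the maximum in the statement, which we may assume is positive. Theorem~\ref{thm:bounded} with $a=1$ and $k=\kappa=\log(2/\delta)$ gives $\mathrm{Reg}_\delta\le C(\mathrm{Reg}+\Delta_\delta)$. For the reverse, take any constant $B>\mathrm{Reg}_\delta$. Translating $\bv'$ to the origin and using Theorem~\ref{thm:lower} with $\epsilon=B$ gives $\Delta_\delta\le CB$. Also $B$ is achieved in median. Run Algorithm~\ref{alg:sub} with $a=\kappa=1$, $\Delta=\Delta_\delta$ and $N\ge220T^2e^T$. Theorem~\ref{thm:bounded} gives
\[
\Pr\big[\sup\nolimits_{\bu}R_T(\bu)>50B+\Delta_\delta(73+52k)\big]\le2e^{-k}
\]
for all $0<k\le T$. For $k>T$ the probability is zero, since $R_T(\bu)\le T\Delta_\delta$. Integrating, $\mathrm{Reg}\le50B+177\Delta_\delta\le CB$.
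\end{proof}

\section{The Euclidean Case}\label{app:euclid}
\coreuclid*
\begin{proof}
The class is rotation invariant, so $W_j$ is a Euclidean ball of some radius $r_j$, and $r_j\le2r_{j-1}$.

\textbf{Step 1: the base algorithm for radius $r=r_j$.} Laws in $\cP_{2\rho}$ satisfy the moment bounds with $(\sigma',\nu')=(2\rho)^{1/p}(\sigma,\nu)$. Put $n=\Lambda\sigma^2/\nu^2$, $\tau=\sigma'(T/n)^{1/p}$ and $G=\nu'T^{1/p}n^{1-1/p}$. Let $\hat\bg_t=\bg_t\mathbf 1\{\|\bg_t\|\le\tau\}$. Then $\E_t\|\hat\bg_t\|^2\le V:=(\sigma')^p\tau^{2-p}$, and $\sqrt{\Lambda TV}=G$. By the inequalities of H\"older and Markov, $\|\bmu_t-\E_t\hat\bg_t\|\le\nu'(n/T)^{1-1/p}=G/T$.

Projected gradient descent from $0$ with step size $\eta$ satisfies
\[
\sum_t\ip{\bz_t,\bv_t-\bu_t}\le\frac{2\Lambda r^2}\eta+\frac\eta2\sum_t\|\bz_t\|^2
\]
for all inputs $\bz_t$ and all sequences $\bu$ in the ball with path length at most $(\Lambda-1)r$. This is the telescoping argument of \citet{zinkevich}: moving the comparator changes its squared distance to the iterate by at most $4r\|\bu_{t+1}-\bu_t\|$. Let $\bv_t$ be the iterates on $\hat\bg_t$ with $\eta=r\sqrt{\Lambda/(TV)}$. Following \citet{njls}, let $\bv_t'$ be the iterates on $\bz_t=\E_t\hat\bg_t-\hat\bg_t$, used only in the analysis. Then
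\[
\sum_t\ip{\bmu_t,\bv_t-\bu_t}\le2rG+\sum_t\ip{\hat\bg_t,\bv_t-\bu_t}+\sum_t\ip{\bz_t,\bv_t'-\bu_t}+\Big|\sum_t\ip{\bz_t,\bv_t-\bv_t'}\Big|.
\]
Each of the two middle sums is bounded, uniformly in $\bu$, by a nonnegative variable of mean at most $\frac52rG$. The last term has mean at most $2r\sqrt{TV}\le2rG$. By Markov's inequality, the algorithm achieves $B=18rG$ in median. Note that $aG\le\nu T^{1/p}(an)^{1-1/p}$.

\textbf{Step 2: conversion.} Apply Theorem~\ref{thm:main} with these base algorithms. If $j=j(\bu)\ge2$, then $r_j\le2M$, and the claim follows from \eqref{eq:holder} and $D_\kappa(\bu_t)\le T\nu M$. If $0<M\le r_1$, let $\bu'=(r_1/M)\bu$. Then $j(\bu')=1$, so \eqref{eq:scale} gives $R_T(\bu')\le C(ar_1G+\epsilon)$. Since $R_T$ is affine,
\[
R_T(\bu)=(1-M/r_1)R_T(0)+(M/r_1)R_T(\bu')\le C(\epsilon+aMG).
\]
The case $M=0$ is $R_T(0)\le\epsilon$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
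\lembasic*
\begin{proof}
(i) Evenness and convexity give $\varphi(h\bg)\le\varphi(\bg)$. For $h=\operatorname{sign}\ip{\bg,\bv}\,\mathbf 1\{\|\bg\|\le n\}$, Jensen's inequality gives $\E[h\bg]\in K$. Letting $n\to\infty$ shows $\E|\ip{\bg,\bv}|\le|\bv|_K$. Thus $|\ip{\cdot,\bv}|/|\bv|_K\in\Phi$ for all $\bv\ne0$, which gives the claim about $\cP_r$.

(ii) $D_\kappa$ is the supremum of a symmetric family of linear functions, and the family grows with $\kappa$. Replacing $h$ by $h/\sqrt c$ gives $D_{c\kappa}\le\sqrt c\,D_\kappa$. Part (i) gives $D_\kappa\le T|\cdot|_K$. For $\kappa\ge T$, point masses in $K$ with $h=1$ give equality. These facts also show that $D_\kappa(\bv)>0$ for $\bv\ne0$.

(iii) Let $y=\ip{\bg,\bv}/s$ and $\alpha=\E\psi(y)$, and note that $y[y]=\psi(y)\ge[y]^2$. If $\alpha>\kappa/T$, then $h=[y]\sqrt{\kappa/(T\alpha)}$ is feasible. It gives $D_\kappa(\bv)\ge s\sqrt{\kappa T\alpha}>\kappa s$, a contradiction.
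\end{proof}

\begin{Lemma}[Scalar Inequalities]\label{lem:scalar}
For $y\in\R$ and $|h|\le1$:
\[
\text{(a) }|hy|\le\tfrac14h^2+\psi(y),\qquad\text{(b) }e^{[y]}\le1+y+\psi(y),\qquad\text{(c) }e^{[y]+[y]^2/4}\le1+y+2\psi(y).
\]
\end{Lemma}
\begin{proof}
For $|y|\le1$, (a) is the AM--GM inequality and (b) is $e^y\le1+y+y^2$. Part (c) follows from (b) and $e^y(e^{y^2/4}-1)\le e(e^{1/4}-1)y^2\le y^2$. For $|y|>1$, (a) is clear. On each of the two rays, the left sides of (b) and (c) are constant and the right sides are nondecreasing in $|y|$.
\end{proof}

The last lemma is the reduction of \citet{co}, in a form that preserves moment classes. For a nonempty closed convex set $W$, let $\mathrm{dist}(\bv)=\min_{\bw\in W}|\bv-\bw|_K$. Fix Borel choices of a minimizer $\pi(\bv)$ and a subgradient $\bm(\bv)\in\partial\,\mathrm{dist}(\bv)$. Since $\mathrm{dist}$ is $1$-Lipschitz for $|\cdot|_K$, we have $\bm(\bv)\in K$.

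\begin{Lemma}[Restriction]\label{lem:restrict}
Let $0<r\le1$. When $\cA$ outputs $\bv_t$, let the restriction of $\cA$ to $W$ output $\pi(\bv_t)$, receive $\bg_t$, and pass $(\bg_t+r\bm(\bv_t))/2$ to $\cA$. If the restriction faces $\cP_r$, then so does $\cA$. Against every $\bu\in W^T$, the regret of the restriction is at most twice that of $\cA$.
\end{Lemma}
\begin{proof}
By convexity, $\E_t\varphi((\bg_t+r\bm(\bv_t))/2)\le(r+r)/2$ for all $\varphi\in\Phi$. Since $\bmu_t\in rK$ and $\mathrm{dist}(\bu_t)=0$,
\[
\ip{\bmu_t,\pi(\bv_t)-\bu_t}\le\ip{\bmu_t,\bv_t-\bu_t}+r\,\mathrm{dist}(\bv_t)\le\ip{\bmu_t+r\bm(\bv_t),\bv_t-\bu_t}.
\]
Summing over $t$ completes the proof.
\end{proof}

\end{document}
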